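# SPARSE APPROXIMATE SOLUTIONS FOR SOME GENERALIZED KNAPSACK PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the integer knapsack problem with $k$ constraints (non-negative data, no upper bounds on the variables) can be approximated by solutions with at most $s$ non-zero components. The algorithms of Chandra, Hirschberg and Wong give relative error at most $k/s$. We show that, as $s\to\infty$, the true worst-case error is asymptotic to $1/s$ for $k=2,3,4$, and for no other $k$. For every fixed $k\ge2$ it lies asymptotically between $k/(8s)$ and $\lfloor k/2\rfloor/s$. We also determine, for every $k$, which additive errors are attainable with $s$ independent of the instance. The threshold is $\lfloor k/2\rfloor$ times the largest profit, and it is attained exactly when $k$ is even. All the bounds are unconditional.

## 1. Introduction

Chandra, Hirschberg and Wong [5] gave the first approximation scheme for the integer multi-dimensional knapsack problem:

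$$\text{maximize}\quad c(x)=\sum_{i=1}^n c_ix_i\qquad\text{subject to}\quad a_j(x)=\sum_{i=1}^n a_{ij}x_i\le b_j,\quad j=1,\dots,k.$$

The data are non-negative rationals and the $x_i$ are non-negative integers. We call the indices $i$ *types* and the constraints *rows*. The optimal value is $C_0$, and we assume $0<C_0<\infty$. Put $\hat c=\max c_i$ and $h=\lfloor k/2\rfloor$.

The method of [5] rests on the existence of good solutions with few types. Their Algorithm MD rounds down a basic solution of the linear relaxation; it uses at most $k$ types and loses at most $k\hat c$. Their Algorithm MD$_\varepsilon$ first guesses the most profitable items, and uses at most $\lceil k/\varepsilon\rceil$ types. We ask how far these guarantees can be improved by any algorithm, whatever its running time.

Let $C(s)$ be the best value of a solution with at most $s$ types. Let $E_k(s)$ be the supremum of $1-C(s)/C_0$ over all instances with $k$ rows. Keeping the $s-k$ most profitable types of an optimal solution and applying MD to the rest gives $E_k(s)\le k/s$.

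The case $s=1$ was settled by Kohli and Krishnamurti [8] for one row, and by Chirkov, Gribanov and Zolotykh [6] in general. Bounds on the support of exact solutions [1, 7] depend on the size of the coefficients. Kuhlmann, Oertel and Weismantel [9] obtain errors that decrease exponentially in $s$ when the columns span a simplicial cone. Their approximations may err in either direction, however, and so need not be feasible here. Bringmann, Kulik and Węgrzycki [4] recently lowered the additive loss in knapsack schemes from $k$ items to essentially $k-1$, without considering the number of types.

Our results are as follows.

(a) For $k=2,3,4$ we have $E_k(s)=1/s+O(s^{-2}\log s)$. For $k\ge5$ we have $E_k(s)\ge 4/(3s+6)$, while $E_1(s)$ decreases exponentially.

(b) For all $k\ge2$ and $s\ge1$ we have $E_k(s)\ge k/(8s+8k)$. For fixed $k\ge2$ we have $E_k(s)\le h/s+O(s^{-2}\log s)$. So the constant $k$ of [5] can be divided by at least 2 and at most 8. We do not determine the exact constant for $k\ge5$.

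(c) An additive error $\alpha\hat c$ can be guaranteed with a number of types depending only on $k$ and $\alpha$ if and only if $\alpha>h$, or $\alpha=h$ and $k$ is even.

(d) Suppose that a fixed number of multiple-choice quotas is added, and that each type used is charged $\lambda C_0$. For fixed $k\ge2$ and $\lambda\to0$, the relative loss including charges is at most $(1+o(1))\sqrt{2h\lambda}$. No smaller constant is valid for every number of quotas.

The upper bounds come from a theorem on arbitrary linear forms, proved in Section 2. It brackets an integer vector between two sparse ones whose errors have opposite signs in every form. The proof uses the pigeonhole exchange of Eisenbrand and Shmonin [7], and rounding in the manner of Beck and Fiala [3], applied to exchanges instead of variables. Exactness in half of the coordinates also occurs, for approximate Pareto sets, in [2]. The examples start from the complementary weights used in the hardness proofs of [10, 11].

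We have not tried to optimize the lower-order terms. For $k=4$ the constant hidden in (a) is very large.

## 2. Sparse approximation of linear forms

The problem is: given linear forms $f_1,\dots,f_d$ on $\mathbb R^n$ and a non-negative integer vector $x$, find a non-negative integer vector of small support on which the forms take nearly the same values.

We write $S(x)$ for the support of $x$. Vectors are *disjoint* if their supports are disjoint.

**Lemma 2.1.** *Let $v$ be a non-negative integer vector. Let $Z$ be a set of non-zero vectors in $\{-1,0,1\}^n$, each supported on at most $m$ elements of $S(v)$. Suppose that every $m$-element subset of $S(v)$ contains the support of a member of $Z$, and that $|f_j(z)|\le g_j$ for all $z\in Z$ and all $j$, where $g_j\ge0$. Then there is a non-negative integer vector $v'$ such that*

$$S(v')\subseteq S(v),\qquad |S(v')|<(d+1)m,\qquad |f_j(v')-f_j(v)|\le dg_j/2\quad\text{for all } j.$$

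**Proof.** Consider the real vectors $\xi\ge0$ with $S(\xi)\subseteq S(v)$ and $f_j(\xi)=f_j(v)$ for all $j$ that can be written as

$$\xi=u+\varphi_1z^1+\dots+\varphi_rz^r,\qquad r\le d,$$

where $u$ is integral, the $z^t$ are pairwise disjoint members of $Z$, and no $\varphi_t$ is an integer. The vector $v$ is one of them. Choose $\xi$ with the smallest support. Its components on each $S(z^t)$ are not integers, so they are positive.

Suppose that $|S(\xi)|\ge(d+1)m$. Then the list extends to $d+1$ pairwise disjoint members $z^1,\dots,z^{d+1}$ of $Z$, all supported in $S(\xi)$. Give the new members coefficient $0$. Some non-trivial combination $\zeta=\sum\mu_tz^t$ is annihilated by all $d$ forms. By disjointness $\zeta\ne0$, and we may assume that it has a negative component.

Increase $\theta$ from $0$ until a positive component of $\xi+\theta\zeta$ first vanishes. This component lies in exactly one $S(z^t)$, where $z^t$ has entry $\pm1$. Hence $\varphi_t+\theta\mu_t$ is an integer. Absorb all terms with integer coefficients into $u$. We obtain a vector of the same kind with smaller support, a contradiction.

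Thus $|S(\xi)|<(d+1)m$. Round each $\varphi_t$ to a nearest integer. This rounds each component of $\xi$ to a nearest integer, and changes $f_j$ by at most $dg_j/2$. □

The lemma gives no control over the signs of the errors. To gain control, we set aside in advance some exchanges that outweigh these errors in every form at once. Let $\|f\|_x$ be the largest absolute value of a coefficient of $f$ on $S(x)$.

**Theorem 2.2.** *Let $x$ be a non-negative integer vector, $L$ a positive integer, and $0<\delta\le\frac12$. There are a non-negative integer vector $y$ and pairwise disjoint vectors $z^1,\dots,z^L\in\{-1,0,1\}^n$ such that*

(i) *$S(z^l)\subseteq S(y)\subseteq S(x)$ for all $l$, and $|S(y)|=O(Ld^4\log(d/\delta))$;*

(ii) *$|f_j(y)-f_j(x)|\le|f_j(z^l)|\le\delta\|f_j\|_x$ for all $j$ and $l$.*

**Proof.** A form with $\|f_j\|_x=0$ satisfies (ii) automatically. Scale the others so that $\|f_j\|_x=1$. Put $\eta=\delta/d^3$, and let $m$ be the least positive integer with $2^m>(m/\eta+1)^d$. Then $m=O(d\log(d/\delta))$.

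Call a non-zero $z\in\{-1,0,1\}^n$ a *move* if it is supported on at most $m$ elements of $S(x)$ and $|f_j(z)|\le\eta$ for all $j$. The negative of a move is a move.

Every $m$-element subset of $S(x)$ supports a move. Indeed, on its $2^m$ binary vectors each form ranges over an interval of length at most $m$. Two of these vectors therefore agree to within $\eta$ in all the forms, and their difference is a move.

Put $M=(Ld^3+d+1)m$. If $|S(x)|\le M$, take $y=x$ and all $z^l=0$. Otherwise choose moves

$$z^{l,j,t}\qquad(1\le l\le L,\quad 1\le j\le d,\quad 1\le t\le d^2)$$

one after another, so that $z^{l,j,t}$ maximizes $f_j$ among the moves disjoint from those already chosen. Let $T$ be the part of $S(x)$ that they leave uncovered. Let $g_j$ be the maximum of $|f_j|$ over the moves supported in $T$. These moves were available at every step, so

$$f_j(z^{l,j,t})\ge g_j.\tag{1}$$

Apply Lemma 2.1 to the restriction of $x$ to $T$, and leave the other components unchanged. This gives $y$ with $|S(y)|\le M$ and $|f_j(y)-f_j(x)|\le dg_j/2$.

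Now fix $l$. Choose $u_1,\dots,u_d$ independently and uniformly from $\{0,1,\dots,d^2\}$, and put

$$z^l=\sum_{j=1}^d\sum_{t=1}^{u_j}z^{l,j,t}.$$

Then $|f_j(z^l)|\le d^3\eta=\delta$. By (1), raising $u_j$ by one raises $f_j(z^l)$ by at least $g_j$. So, with the other choices fixed, at most $d$ values of $u_j$ give $|f_j(z^l)|<dg_j/2$. The probability that this happens for some $j$ is at most $d^2/(d^2+1)<1$. Hence some choice satisfies (ii). □

**Remark.** The vectors $y+z^1$ and $y-z^1$ are non-negative and integral. For every $j$, the value $f_j(x)$ lies between $f_j(y+z^1)$ and $f_j(y-z^1)$, within $2\delta\|f_j\|_x$ of each.

## 3. The multi-dimensional knapsack problem: additive error

The problem is: find the least $s=\sigma_k(\alpha)$ such that $C(s)\ge C_0-\alpha\hat c$ for every instance with $k$ rows. If there is no such $s$, we put $\sigma_k(\alpha)=\infty$.

**Lemma 3.1.** *Let $x$ be a non-negative integer vector whose types have profits at most $\tau$, and let $0<\delta\le\frac12$. There is a non-negative integer vector $x'$ with $S(x')\subseteq S(x)$ and $|S(x')|=O(k^4\log(k/\delta))$ such that*

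$$a_j(x')\le a_j(x)\quad\text{for all }j,\qquad c(x')\ge c(x)-(h+\delta)\tau.$$

*If $k$ is even, the last bound can be replaced by $c(x)-h\tau$.*

**Proof.** Assume $x\ne0$. For each row $j$ choose a type $i_j\in S(x)$ of largest weight in that row, and hold these components fixed. Apply Theorem 2.2 to the rest of $x$, with the forms $a_1,\dots,a_k,c$, with $L=1$ and with accuracy $\delta/2$. By the Remark we obtain two sparse vectors $x^+$ and $x^-$, in which we include the fixed components.

Both have profit within $\delta\tau$ of $c(x)$. Row $j$ is increased in at most one of them, and then by no more than the weight of $i_j$ in that row. So one of the two has at most $h$ increased rows. From it, delete one copy of each type that equals $i_j$ for an increased row $j$. The result is the required $x'$.

If $k$ is even, name the vectors so that $c(x^+)\ge c(x)$. If $x^+$ has at most $h$ increased rows, repairing it loses at most $h\tau$. Otherwise $x^-$ has at most $h-1$ increased rows, and repairing it loses at most $(h-1+\delta)\tau$. □

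We next construct the examples. Let $U=(t+1)^t$. A *block* of size $t$ consists of $t$ types whose weights in two given rows are

$$\big((t+1)^{i-1},\;U-(t+1)^{i-1}\big),\qquad i=1,\dots,t.$$

Its *share* of a row is the weight of one copy of each of its types. A block is *complete* in a solution if each of its types is used exactly once.

A *chain* consists of blocks $B_1,\dots,B_L$ of size $t$ in the same two rows, with the weights of $B_l$ multiplied by $(2tU)^l$. The capacity of each row is the sum of the shares. Blocks with larger index are called *higher*.

**Lemma 3.2.** *In a feasible solution, the highest incomplete block of a chain contributes at most $t-1$ items.*

**Proof.** Let $B_l$ be this block, and suppose that it contributes at least $t$ items. We claim that, before scaling, it exceeds its share by at least 1 in one of the two rows.

The two weights of every item sum to $U$, which proves the claim if there are more than $t$ items. If there are exactly $t$, the two excesses are integers with sum zero. They are non-zero because representations in base $t+1$ are unique.

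After scaling, the excess is at least $(2tU)^l$. The higher blocks use exactly their shares. The shares of the lower blocks in either row total at most $tU\sum_{r<l}(2tU)^r<(2tU)^l$. So the solution is infeasible. □

Let $I_t$ be the instance consisting of $h$ one-block chains of size $t$ on disjoint pairs of rows, with all profits equal to 1. By Lemma 3.2 its optimum is $ht$, and every incomplete block loses at least 1.

**Theorem 3.3.** (i) *If $\alpha<h$, then $\sigma_k(\alpha)=\infty$.*

(ii) *If $k$ is even, then $\sigma_k(h)=O(k^4\log k)$.*

(iii) *If $k$ is odd and fixed, then $\sigma_k(h+\delta)=\Theta(\log(1/\delta))$ as $\delta\to0$. In particular, $\sigma_k(h)=\infty$.*

**Proof.** The upper bounds follow by applying Lemma 3.1 to an optimal solution. For (i), take $I_t$ with $t=s+1$. A solution with at most $s$ types has no complete block, so $C(s)\le C_0-h$.

For the lower bound in (iii), add to this instance $t$ types that have weight only in the unused row. With $K=t2^t$, give them weights $K+2^{i-1}$ for $i=1,\dots,t$, and let the capacity be $tK+2^t-1$. Let each profit be the weight divided by $2K$, so that $\hat c\le1$.

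Filling this row exactly requires exactly $t$ items. The corresponding $t$ powers of two must sum to $2^t-1$. They are distinct, since $2^t-1$ is not a sum of fewer than $t$ powers of two. So an exact filling uses all $t$ types, and any other filling loses at least $1/(2K)$. Therefore

$$C_0-C(s)\ge h+\frac1{(s+1)2^{s+2}}.\qquad\square$$

**Remark.** The types of an optimal solution have profits at most $C_0$. For $k=1$, Lemma 3.1 therefore gives $E_1(s)=2^{-\Omega(s)}$, in agreement with the one-row bounds of [9].

## 4. The multi-dimensional knapsack problem: relative error

As in [5], we pass from additive to relative error by keeping the most profitable part of an optimal solution.

**Theorem 4.1.** *Let $k\ge2$.*

(i) *For all $s\ge1$,*
$$E_k(s)\ge\max\Big\{\frac1{s+1},\ \frac{k}{8(s+k)}\Big\}.$$

(ii) *For fixed $k$, $E_k(s)\le h/s+O(s^{-2}\log s)$.*

**Proof.** (i) A single block of size $s+1$ with unit profits gives the first bound. For the second, put $r=\lceil h/2\rceil$ and $t=\lfloor s/r\rfloor+1$. A solution of $I_t$ with at most $s$ types has at most $r-1$ complete blocks. Its relative error is at least

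$$\frac{h-r+1}{ht}\ge\frac{r(h-r+1)}{h(s+r)}\ge\frac{h+1}{4(s+k)}\ge\frac k{8(s+k)}.$$

(ii) Let $M=O(\log s)$ be the support bound of Lemma 3.1 for $\delta=1/s$. Keep the $s-M$ types of an optimal solution with the largest $c_i$. Its other types have profits at most $C_0/(s-M)$. Applying the lemma to them gives relative error at most $(h+1/s)/(s-M)$. □

This determines $E_2$ and $E_3$ asymptotically. For $k=4$, Theorem 3.3 shows that the loss of two items in Lemma 3.1 is unavoidable. The relative error is nevertheless only about $1/s$. To prove this we thin several groups of types separately, and arrange that a single group controls the sign of the error in each row.

**Lemma 4.2.** *There is a constant $L$ with the following property. From each of four lists of $L$ vectors in $\mathbb R^4$, one can choose at least ten vectors with a common sign pattern, so that the four sums $R_1,\dots,R_4$ are separated: for every coordinate $j$ and all $r\ne r'$, one of $|R_{rj}|$ and $|R_{r'j}|$ is at least ten times the other.*

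**Proof.** Treat the lists in turn. The earlier sums give at most 12 pairs $(j,\mu)$ with $\mu=|R_{r'j}|>0$. For each vector $v$ of the current list, record its sign pattern in $\{-,0,+\}^4$. For each pair, also record the integer $e=\lfloor\log_{10}(|v_j|/\mu)\rfloor$ truncated to $[-27,1]$, with $e=-27$ if $v_j=0$. The number of possible records is bounded. So for large enough $L$, some $10^{25}$ vectors have the same record.

Let $R$ be the sum of $10^p$ of them, where $1\le p\le25$. For each pair we need $|R_j|/\mu\notin(1/10,10)$. This always holds if $e=-27$ or $e=1$. Otherwise the ratio lies in $[10^{p+e},10^{p+e+1})$, and the condition can fail only if $p+e\in\{-1,0\}$. At most 24 values of $p$ are excluded, so one remains. □

**Theorem 4.3.** (i) *For $k=2,3,4$, $E_k(s)=1/s+O(s^{-2}\log s)$.*

(ii) *For $k\ge5$ and all $s\ge1$, $E_k(s)\ge4/(3s+6)$.*

**Proof.** (i) Only the upper bound for $k=4$ remains. Scale the profits so that $C_0=1$, let $x$ be optimal, and let $0<\varepsilon\le\frac12$. We construct a feasible solution with at most $1/\varepsilon+O(\log(1/\varepsilon))$ types that loses at most $\varepsilon+3\varepsilon^2$. The result then follows by taking $1/\varepsilon=s-K\log s$ for a suitable constant $K$.

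Call a type of $x$ *large* if $c_i>\varepsilon$, *small* if $c_i<\varepsilon^2$, and *medium* otherwise. Keep the large types. By Lemma 3.1, reduce the small types to a bounded number, losing at most $2\varepsilon^2$ and increasing no row.

*The groups.* For a medium type $i$, a set of $\lfloor\varepsilon^{-2}\rfloor+1$ copies has profit greater than 1 and is therefore infeasible. So some row $r$ has

$$a_{ir}>\varepsilon^2b_r/2.\tag{2}$$

Choose one such $r$, and put $i$ in group $G_r$.

In each non-empty group $G_r$, set aside a type of least profit and, for each row $j$, a type of largest weight $w_{rj}$ in that row. Note that $w_{rj}\le b_j$. Let $x^r$ be the restriction of $x$ to the other types of the group.

Apply Theorem 2.2 to each $x^r$, with the forms $a_1,\dots,a_4,c$, with $L$ from Lemma 4.2 and with $\delta=\varepsilon^2/(4L)$. This gives $y^r$ and $L$ disjoint vectors, all zero if $x^r=0$. Apply Lemma 4.2 to the weights of these vectors. Let $Z^r$ be the sum of those chosen for $G_r$, and put $R_{rj}=a_j(Z^r)$. Then

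$$|a_j(y^r)-a_j(x^r)|\le|R_{rj}|/10,\qquad |R_{rj}|\le\varepsilon^2w_{rj}/4.\tag{3}$$

To *thin* $G_r$ is to replace $x^r$ by $y^r+Z^r$ or by $y^r-Z^r$. A thinned group has $O(\log(1/\varepsilon))$ types. Thinning any set of groups changes the profit by at most $4(L+1)\delta\varepsilon\le\varepsilon^2$.

Suppose that the groups with indices in a set $I$ are thinned. Say that $r\in I$ *leads* row $j$ if $|R_{rj}|$ is non-zero and largest among these groups. A row with no leader is unchanged. If $r$ leads $j$, then by (3) and separation the change in row $j$ has the sign of $\pm R_{rj}$, according to the sign chosen for $G_r$. Its size is at most $2|R_{rj}|\le\varepsilon^2w_{rj}/2$.

Hence an increase in row $j$ is repaired by deleting one copy of either of the following:

* the type set aside in the leading group as heaviest in row $j$;
* any type set aside in $G_j$, by (2).

*One deletion usually suffices.* Call $I$ *split* if the rows form two pairs $J$ and $J'$ such that $J$ is led by some $r\in J$, $J'$ is led by some $r'\in J'$, and within each pair the two changes have opposite signs. We claim that if $I$ is not split, then for suitable signs at most one deletion restores feasibility.

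Choose the sign of each group so that at most half of the rows it leads increase. If at most one row increases, we are done. Otherwise all four rows have leaders, and each leader increases exactly half of its rows under either sign. There are two cases.

If one index $r$ leads all four rows, choose its sign so that row $r$ increases. Let $j$ be the other increased row. The type set aside in $G_r$ as heaviest in row $j$ repairs both.

Otherwise two indices $r$ and $r'$ lead pairs $J$ and $J'$. Since $I$ is not split, we may assume that $r\notin J$, so that $r\in J'$. Choose the sign of $G_{r'}$ so that row $r$ is the increased row of $J'$. Let $j$ be the increased row of $J$. Again the type set aside in $G_r$ as heaviest in row $j$ repairs both. This proves the claim.

*The choice of groups.* There are at most $1/\varepsilon$ large types, and one deletion costs at most $\varepsilon$. So we are done unless $I=\{1,2,3,4\}$ is split. In that case, let $N$ be the number of types in the groups indexed by $J$, and let $p$ be their least profit. Define $N'$ and $p'$ likewise for $J'$.

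Suppose that $p+p'\le\varepsilon$. These profits belong to set-aside types of groups $G_u$ and $G_{u'}$, with $u\in J$ and $u'\in J'$. Thin all four groups, choosing the signs so that the increased rows are $u$ and $u'$. Deleting one copy of each of these two types restores feasibility at a cost of at most $\varepsilon$.

Suppose instead that $p+p'>\varepsilon$, and say $N'\le N$. Thin only the groups indexed by $J$. The index $r$ still leads both rows of $J$, and no index in $J'$ can be a leader. So $I=J$ is not split, and one deletion suffices. Moreover,

$$\varepsilon N'\le N'(p+p')\le Np+N'p',$$

which is at most the profit of the medium part of $x$. Hence the large types and the $N'$ unthinned medium types together number at most $1/\varepsilon$. This proves (i).

(ii) It suffices to treat $k=5$. Take three blocks $B_0,B_1,B_2$ of size $t=\lfloor s/2\rfloor+1$, with unit profits. In rows 1 and 2 form a chain with $B_1$ above $B_0$. In rows 3 and 4 form a chain with $B_2$ above $B_0$. Thus the types of $B_0$ have weights in all four rows. Let row 5 say that $B_0$ contributes at most $t$ items.

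By Lemma 3.2 and row 5, no block contributes more than $t$ items, so $C_0=3t$. In a solution of value at least $3t-1$, two blocks contribute $t$ items each. If $B_1$ or $B_2$ does so, it is complete. If $B_0$ is one of the two, it lies directly below a complete block in one chain, so it is complete as well. Such a solution has at least $2t>s$ types. Hence

$$E_5(s)\ge\frac2{3t}\ge\frac4{3s+6}.\qquad\square$$

## 5. The multiple-choice knapsack problem with set-up charges

The problem is: in addition to the $k$ rows we are given $q$ disjoint classes of types, and each class $Q$ has an integer quota, $\sum_{i\in Q}x_i\le u_Q$. Quotas equal to 1 are the binary multiple-choice constraints of [5]. Each type used incurs a charge $\lambda C_0$, where $C_0$ is the optimum without charges.

Let $F_{k,q}(\lambda)$ be the supremum, over these instances, of

$$\min_{s\ge0}\big(1-C(s)/C_0+\lambda s\big).$$

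**Theorem 5.1.** *Fix $k\ge2$ and $q\ge0$, and let $\lambda\to0$.*

(i) $F_{k,q}(\lambda)\le\sqrt{2h\lambda}+O(\lambda\log(1/\lambda))$.

(ii) *If $q\ge hL$ for a positive integer $L$, then $F_{k,q}(\lambda)\ge(1-o(1))\sqrt{2h\lambda L/(L+1)}$.*

**Proof.** (i) In the proof of Lemma 3.1, add the $q$ forms that count the items in each class. Before the deletions, each of them changes by an integer of absolute value at most $\delta<1$, and so does not change. Thus the lemma respects the quotas, with $k+q$ in place of $k$ in the support bound.

Let $C_0=1$. Let $N(\tau)$ be the number of types with profit greater than $\tau$ in a fixed optimal solution. Then $\int_0^\infty N(\tau)\,d\tau\le1$. Keep these $N(\tau)$ types, and apply the lemma with $\delta=\lambda$ to the rest. The loss and the charges total at most

$$(h+\lambda)\tau+\lambda N(\tau)+O(\lambda\log(1/\lambda)).$$

The mean of the first two terms over $0\le\tau\le\theta$ is at most $(h+\lambda)\theta/2+\lambda/\theta$. Take $\theta=\sqrt{2\lambda/h}$.

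(ii) Take $h$ chains on disjoint pairs of rows, each with $L$ blocks of size

$$t=\Big\lceil\big(\lambda hL(L+1)/2\big)^{-1/2}\Big\rceil.$$

Give the types of the $l$-th block of each chain profit $l$, and make every block a class with quota $t$. Then $C_0=htL(L+1)/2$, and a complete block is charged $\lambda C_0t\ge1$.

Consider any feasible solution and any chain. Let $l$ be the index of its highest incomplete block, or $0$ if there is none. By Lemma 3.2 and the quotas, the chain loses profit at least $l$. Its $L-l$ higher blocks are charged at least $L-l$. Over all chains, the loss and the charges therefore total at least $hL$. Finally,

$$\frac{hL}{C_0}=\frac2{t(L+1)}=(1-o(1))\sqrt{\frac{2h\lambda L}{L+1}}.\qquad\square$$

**Remark.** The proof of Theorem 4.1(ii) also applies with a fixed number of quotas. For $2\le k\le5$, its constant $h$ is then the best one valid for every $q$. For $k=2,3$ this follows from Theorem 4.1(i). For $k=4,5$, take $q\ge2$ unit-profit blocks of size $t=\lfloor s/(q-1)\rfloor+1$, each with quota $t$, and place them in two chains in opposite orders. A solution with at most $s$ types has at least two incomplete blocks. The two chains then have different highest incomplete blocks, so the relative error is at least $2/(qt)$. This is asymptotic to $2(1-1/q)/s$.
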